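\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\code}{\mathrm{code}}

\title{Computing stationary jump times in hybrid optimal control is CLS-complete with two jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tavassoli's indirect procedure for hybrid model predictive control reduces the hybrid maximum principle, for affine modes and quadratic costs, to one equation for each jump time. Its efficiency is attributed to the small number of these unknowns. Here it is shown that two unknowns already give the full worst-case complexity of continuous local search. For single-input switched linear systems with two nonexpansive modes, visited in the prescribed order $1,2,1$, finding any approximately stationary pair of jump times is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The state dimension is part of the input, and the coefficients and the tolerance are written in binary. Even when the stationary pair is unique and is a nondegenerate global minimum, the problem is at least as hard as the P-matrix linear complementarity problem. The hard systems oscillate exponentially fast. In contrast, for nonexpansive modes with a cost on the input energy and the final state, polynomial time suffices for one jump, and also for any fixed number of jumps if the rates of the modes are polynomially bounded on a unit horizon.
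\end{abstract}

\section{Introduction}
Model predictive control (MPC) of a hybrid system requires the repeated choice of a sequence of modes, of the times of the jumps between them, and of a continuous input. The direct approach discretizes time and leads to a mixed integer program \cite{BM}. Other methods keep the jump times as real variables and search for a point that satisfies the first order optimality conditions \cite{XA,EWA,SC,SOG,GZ}. The procedure of Tavassoli \cite{T} is of the second kind. For affine modes and quadratic costs, it eliminates the state, the costate and the input from the hybrid maximum principle (HMP). What remains is a system of equations in the jump times alone, which is solved at each node of a branch and bound search. The number of iterations of the search is bounded in \cite{T}, and the work at a node is argued to be light because the equations have few unknowns. In the reported case study, they have fewer than two on average. This raises the question of whether the iteration bound can be improved to a bound on the running time that is polynomial when the number of jumps is fixed.

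The classical hardness results in control \cite{BT} do not answer this question. They concern global problems, such as choosing the best mode sequence \cite{WH} or deciding whether a linear response stays nonnegative \cite{BDJB}. A stationary point always exists and is easy to verify, and the class that describes such problems is CLS (continuous local search) \cite{DP}. It contains problems with no polynomial time algorithm under cryptographic assumptions \cite{HY,JKKZ}.

The closest earlier result is that of Fearnley, Goldberg, Hollender and Savani \cite{FGHS}, who proved that finding a stationary point on a square is CLS-complete. Their objective is piecewise polynomial and is supplied as a circuit with comparison gates. Later planar constructions also interpolate values that a circuit assigns to a grid \cite{HZ,KPSZ}. Completeness is known for explicit polynomials of degrees five \cite{BR} and two \cite{QP}, but with a growing number of variables. Neither type of result covers a problem with two jumps, whose objective is a real analytic function of two variables and is specified only by the matrices of a linear-quadratic problem.

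In this work, the question is answered in the negative, unless all of CLS is solvable in polynomial time. Finding stationary jump times is proved to be CLS-complete for two jumps, two modes and one input, without guards, resets or constraints (Theorem~\ref{T:CLS}). The state dimension is part of the input, and all numbers, including the tolerance, are given in binary. If the stationary point is promised to be unique, the problem remains at least as hard as P-matrix linear complementarity problems and simple stochastic games (Theorem~\ref{T:UNI}). These instances arise in MPC problems for which the iteration bound of \cite{T} equals three. Within the class of systems considered, the problem becomes polynomial if there is only one jump, or if the number of jumps is fixed and the modes have polynomially bounded rates. The results concern the worst case and do not conflict with the experiments in \cite{T}.

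The hardness comes from the elimination of the input. The first flow can place an arbitrary vector in the state at almost no cost. The next two flows rotate copies of this vector, so that the optimal input solves a linear system whose coefficients are sinusoids of the two durations. Such a linear system can read the binary digits of the durations and evaluate a Boolean formula on them.

Several known devices are used along the way. The representation of paths by descending valleys follows \cite{HY,FGHS}, and the removal of crossings follows \cite{CD}. Storing a computation in the name of a vertex is an idea used in \cite{R}, and a grid is split into four classes for interpolation in \cite{QP}. The rational approximation of a step is of Newman's type \cite{N}. The conversion of a formula to a matrix goes back to Valiant \cite{V}; see \cite{HW} for formulas with division.

The problem is stated in Section~\ref{S:P}. The hard instances are constructed in Section~\ref{S:C}, and the hardness theorems are proved in Section~\ref{S:H}. Section~\ref{S:R} treats the polynomial cases and is followed by the conclusion. Two routine arguments are given in the appendices.

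\textit{Notation}: The set of integers from $m$ to $n$ is written $[m..n]$, and $\mathbf 1$ is a vector of ones. Norms are Euclidean or spectral. The derivative of a function with respect to its $i$th argument is $\partial_i$. The size of an instance is the length of its binary description, and $2^{\poly}$ stands for $2$ raised to a fixed polynomial in the size. Throughout, $\delta=1/100$.

\section{Jump Time Problem}
\label{S:P}

\subsection{The class of hybrid systems}
The following subclass of the affine hybrid systems of \cite{T} is considered. Time is scaled so that the prediction horizon is $[0,1]$. The dynamics and the cost are
\begin{subequations}
\label{E:SYS}
\begin{align}
\dot x&=A_qx+B_qu,\qquad x(0)=x_{ic},\\
J&=\frac{\rho}{2}\int_0^1\|u\|^2dt+\frac12\|Cx(1)\|^2,\qquad \rho>0.
\end{align}
\end{subequations}
The controller may change the mode $q$ at any time, and the state is continuous at the jumps. The mode sequence $q_1,\dots,q_n$ is given, so a constant cost per jump plays no role.

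\begin{assumption}
\label{A:1}
All coefficients are rational, and every mode is nonexpansive, that is, $A_q+A_q^T\preceq0$.
\end{assumption}

The largest rate of the modes is denoted by $\omega=\max_q\|A_q\|$.

\subsection{The jump time equations}
The jump times $t_i=\tau_1+\dots+\tau_i$ are described by the vector $\tau$ of durations, which lies in the simplex $\Delta_n=\{\tau\geq0:\sum_i\tau_i=1\}$. Define
\begin{align*}
\Phi_i&=e^{A_{q_n}\tau_n}\cdots e^{A_{q_{i+1}}\tau_{i+1}},&
\Gamma_q(t)&=\int_0^te^{A_qs}B_qB_q^Te^{A_q^Ts}ds,
\end{align*}
with $\Phi_n=I$, and let $\Gamma=\sum_{i=1}^n\Phi_i\Gamma_{q_i}(\tau_i)\Phi_i^T$. For fixed $\tau$, minimizing $J$ over $u$ is a regularized least squares problem. Its value is the \emph{reduced cost}
\begin{equation}
\label{E:V}
V(\tau)=\tfrac12(C\Phi_0x_{ic})^T\big(I+\rho^{-1}C\Gamma C^T\big)^{-1}(C\Phi_0x_{ic}).
\end{equation}
This expression is real analytic on the cube $[0,1]^n$, where it gives the optimal cost for the horizon $\sum_i\tau_i$. Partial derivatives of $V$ are taken in the cube.

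For fixed $\tau$, the state, costate and input conditions of the HMP characterize the minimizing input. Along the corresponding solution, the Hamiltonian
\[
H_q=\tfrac{\rho}{2}\|u\|^2+\lambda^T(A_qx+B_qu)
\]
has a constant value $H_i(\tau)$ during the $i$th flow. The equations obtained in \cite[Section~3.2]{T}, and solved in the subroutine $\mathtt{JPMPa}$ there, are
\begin{equation}
\label{E:F}
H_i(\tau)-H_{i+1}(\tau)=0,\qquad i\in[1..n-1].
\end{equation}
The following relation is standard (compare \cite{XA,EWA}).

\begin{lemma}
\label{L:H}
If all durations are positive, then $H_i(\tau)=\partial_iV(\tau)$.
\end{lemma}

\begin{proof}
Rescale each flow to unit length. Then $\tau_i$ multiplies the vector field and the running cost of the $i$th flow. The cost is a strongly convex quadratic function of the rescaled input and depends smoothly on $\tau$. Hence $\partial_iV$ can be calculated with the input held at its optimal value. By the costate equation, this derivative is the integral of $H_{q_i}$ over the rescaled flow, which is $H_i(\tau)$.
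\end{proof}

The next lemma is proved in Appendix~\ref{X:A}.

\begin{lemma}
\label{L:EV}
Under Assumption~\ref{A:1}, the function $V$ and its partial derivatives of order at most two are bounded by $2^{\poly}$ on $[0,1]^n$. At a rational point of the cube, $V$ and $\nabla V$ can be calculated within $2^{-p}$ in time polynomial in $p$ and in the sizes of the instance and the point.
\end{lemma}

\subsection{The problem statement}
Equation (\ref{E:F}) may have no solution, because the minimum of $V$ may lie on the boundary of $\Delta_n$. Boundary points are therefore accepted as answers too, which only strengthens a lower bound.

\begin{definition}
A point $\tau\in\Delta_n$ is \emph{$\varepsilon$-stationary} if
\begin{equation}
\label{E:ST}
\partial_iV(\tau)-\partial_jV(\tau)\leq\varepsilon\qquad\text{for all } i,j\in[1..n]\text{ with }\tau_i>0.
\end{equation}
It is \emph{stationary} if this holds with $\varepsilon=0$.
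\end{definition}

Every local minimum is stationary. By Lemma~\ref{L:H}, the stationary points with positive durations are exactly the solutions of (\ref{E:F}). A point at which all residuals of (\ref{E:F}) are at most $\varepsilon/(n-1)$ in magnitude is $\varepsilon$-stationary.

\begin{problem}
\label{P:1}
Given a system (\ref{E:SYS}) which satisfies Assumption~\ref{A:1}, a mode sequence, and a rational $\varepsilon>0$, find a rational $\varepsilon$-stationary point.
\end{problem}

The reduction starts from the following problem.

\begin{problem}[End of potential line]
\label{P:2}
A directed graph on the binary strings of a given length has in-degrees and out-degrees at most one. Boolean circuits compute the successor and the predecessor of each vertex, when they exist, and a nonnegative integer potential which strictly increases along the edges. Given these circuits and one source of out-degree one, find another vertex of degree one.
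\end{problem}

An instance is said to have a \emph{single path} if all its edges lie on the path from the given source.

\begin{proposition}[\cite{FGHS,G,FGMS}]
\label{PR:E}
Problem~\ref{P:2} is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Solving a linear complementarity problem whose matrix is a P-matrix, and solving a simple stochastic game, reduce in polynomial time to instances with a single path.
\end{proposition}

\section{Construction of the Hard Instances}
\label{S:C}
An instance of Problem~\ref{P:2} is converted in turn to a planar drawing, a function of two variables, a trigonometric formula, and a hybrid system.

\subsection{Drawing the graph}
A \emph{staircase} is a finite sequence of lattice points with steps $(1,0)$ and $(0,1)$. The drawing has to be described by a Boolean formula, in which each gate is used only once, because the matrix representation in Subsection~\ref{SS:TF} is not available for general circuits.

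\begin{lemma}
\label{L:Z}
From an instance of Problem~\ref{P:2}, one can compute in polynomial time a power of two $K\geq128$ and a Boolean formula in the bits of $k_1,k_2\in[0..2K-1]$ which decides membership in a set $Z\subset[0..K/8-1]^2$ with the following properties.
\begin{itemize}
\item[(a)] $Z$ is a union of staircases, no two of which meet the same closed unit lattice square.
\item[(b)] One staircase starts at the origin. Every other endpoint has the form $(8y,8y)$, where $8y\geq K/16$ and a solution of the instance can be read from the bits of $y$. If the instance has a single path, then $Z$ is a single staircase.
\item[(c)] The points of $Z$ with $k_2=0$ form a segment starting at the origin. The points of $Z$ with $k_1<K/16$ are exactly $(k_1,0)$ for $k_1\in[0..K/16-1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Rename each vertex by the integer whose binary expansion consists of a leading $1$, its potential and its old name, in fields of fixed width. The unused integers become isolated vertices, except that $0$ receives an edge to the given source. Now every edge leads to a larger integer, and the solutions are the nonzero vertices of degree one. Let $\nu^+$ and $\nu^-$ be the successor and the predecessor of $\nu$, each taken to be $\nu$ when it is missing.

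Take a circuit with gates of fan-in two which computes $\nu^+$ and $\nu^-$. After negating some gates and adjusting the gates that read them, all gates have the value $0$ at $\nu=0$. The bits of $\nu^\pm$ are then gate values or their negations. Let $\code(\nu)$ be the integer whose binary expansion is $\nu$ followed by all gate values in topological order. Let $\ell$ be the number of these bits, and put $K=2^{\ell+6}$. The map $\code$ is increasing, $\code(0)=0$, and every other vertex which is not isolated has a code of at least $2^{\ell-1}$.

A formula of polynomial size decides whether an $\ell$-bit integer $x$ is a code, by checking each gate bit against the earlier bits of $x$. Such a formula can also compare $x$ with $\code(\nu)$ when only $x$ and $\nu$ are given. It first compares the leading part of $x$ with $\nu$. If they agree and all gate checks pass, then $x=\code(\nu)$. If they agree and some check fails, then the first failure is at the first bit where $x$ differs from $\code(\nu)$, and $x$ is larger exactly when this bit is $1$.

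An edge whose ends have the codes $y<z$ is drawn from $(y,y)$ to the right until $(z,y)$, and then upward until $(z,z)$. Thus the unit segment to the right of $(x,y)$ is drawn exactly when
\[
y=\code(\nu)\quad\text{and}\quad y\leq x<\code(\nu^+),
\]
and the unit segment above $(x,y)$ is drawn exactly when
\[
x=\code(\nu)\quad\text{and}\quad \code(\nu^-)\leq y<x.
\]
Both conditions have formulas of polynomial size, since $\nu^\pm$ can be read from $\code(\nu)$. Each row contains at most one horizontal piece, and each column at most one vertical piece. Hence two drawn edges meet only at a common end or in a transversal crossing.

Enlarge the drawing by the factor $8$ and take its lattice points. At each crossing $P$, delete $P$, $P\pm(1,0)$ and $P\pm(0,1)$, and add
\[
P\pm(-2,1),\qquad P\pm(-2,2),\qquad P\pm(-1,2).
\]
Call the resulting set $Z$. The change joins the left arm to the upper arm and the lower arm to the right arm. In coordinates centered at $P$, these two staircases lie in $k_2-k_1\geq2$ and in $k_2-k_1\leq-2$ near $P$, so they do not meet a common unit square. The endpoints are unchanged, and a single path has no crossings. This gives (a) and (b). Only the edge leaving $0$ reaches the row $k_2=0$ or the region $k_1<K/16$, which gives (c).

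Finally, membership of $(k_1,k_2)$ in $Z$ depends only on its residues modulo $8$ and on the four unit segments at the nearest point of the original lattice. It therefore has a formula of polynomial size.
\end{proof}

\subsection{A function with a valley along the drawing}
Let $\varphi(s)=\cos^2(\pi s/2)$ for $|s|\leq1$, and $\varphi(s)=0$ otherwise. For $\theta\in[0,1]^2$, define
\begin{subequations}
\begin{align}
\chi(\theta)&=\sum_{(k_1,k_2)\in Z}\varphi(K\theta_1/\pi-k_1)\,\varphi(K\theta_2/\pi-k_2),\\
\psi&=1-2\chi,\qquad w=1+\sin\theta_1+\sin\theta_2,\qquad f=w\psi.
\end{align}
\end{subequations}
These functions are continuously differentiable. They satisfy $|\psi|\leq1$, $w\in[1,3]$, $\partial_iw\in[\frac12,1]$, and
\begin{equation}
\label{E:DF}
\partial_if=\psi\,\partial_iw+w\,\partial_i\psi.
\end{equation}
Also, $\chi=0$ when $\theta_1+\theta_2\geq\pi/4$.

The lines $\theta_i\in(\pi/K)\mathbb Z$ divide the positive quadrant into closed \emph{cells}. A corner is \emph{marked} if it belongs to $(\pi/K)Z$. A cell is \emph{exceptional} if it has exactly one marked corner, and this is the lower left or the upper right one. That corner is respectively the last or the first point of a staircase, and it is not the origin. By Lemma~\ref{L:Z}(b), a solution of Problem~\ref{P:2} is obtained from any point $\theta$ of an exceptional cell by rounding $K\theta_1/(8\pi)$ to the nearest integer. Moreover,
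\begin{equation}
\label{E:IN}
\theta_1>\tfrac18,\quad\theta_2>\tfrac18,\quad1-\theta_1-\theta_2>\tfrac18\qquad\text{on every exceptional cell.}
\end{equation}

\begin{lemma}
\label{L:F}
Suppose that $\theta\in[0,1]^2$ satisfies
\begin{subequations}
\label{E:S}
\begin{align}
\partial_1f&\geq-\tfrac18,& \partial_1f&\leq\tfrac18\quad\text{if }\theta_1\geq\tfrac18,\\
\partial_2f&\geq-\tfrac18,& \partial_2f&\leq\tfrac18\quad\text{if }\theta_2>0.
\end{align}
\end{subequations}
Then $\theta$ lies in an exceptional cell. If the marked corner $\theta^*$ of this cell is the lower left one, then $\theta$ lies in the square
\[
\mathcal B=\theta^*+\Big[\frac1{24K^2},\frac2{K^2}\Big]^2,
\]
and $\nabla^2f\succeq I$ throughout $\mathcal B$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:Z}(a), the marked corners of a cell are consecutive points of one staircase. So a cell has no marked corner, one marked corner, two adjacent ones, or three with the upper left or the lower right corner missing. Unless $\chi$ vanishes on the cell, $\chi$ or $1-\chi$ is therefore a product $\alpha_1\alpha_2$, where $\alpha_i$ is $\cos^2(K\theta_i/2)$, $\sin^2(K\theta_i/2)$ or $1$. In a cell which is not exceptional, either one factor is constant, or one increases while the other decreases. Hence
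\begin{equation}
\label{E:OP}
\partial_1\psi\,\partial_2\psi\leq0\qquad\text{on every cell which is not exceptional.}
\end{equation}
In any cell, $|\psi|\leq\frac12$ means that $\alpha_1\alpha_2\in[\frac14,\frac34]$. The smaller factor $\alpha_i$ is then at most $\sqrt3/2$, and
\[
|\partial_i(\alpha_1\alpha_2)|=K\alpha_1\alpha_2\sqrt{(1-\alpha_i)/\alpha_i}\geq K/12.
\]
Since $K\geq128$, this shows that
\begin{equation}
\label{E:WALL}
|\psi|\leq\tfrac12\quad\Longrightarrow\quad\max_i|\partial_i\psi|\geq21.
\end{equation}

Suppose that $\theta_1\leq\frac18$. By Lemma~\ref{L:Z}(c), $\chi=\varphi(K\theta_2/\pi)$ near $\theta$, so $\partial_1\psi=0$ and $\partial_2\psi\geq0$. The condition $\partial_1f\geq-\frac18$ gives $\psi\geq-\frac14$, and hence $\theta_2>0$. By (\ref{E:DF}) and (\ref{E:WALL}), we have $\partial_2f>\frac14$ if $\psi>\frac12$, and $\partial_2f\geq20$ otherwise. This contradicts (\ref{E:S}).

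Suppose next that $\theta_1>\frac18$ and $\theta_2=0$. Then $\partial_2\psi=0$, and $\partial_1\psi\geq0$ by Lemma~\ref{L:Z}(c). As before, $\partial_2f\geq-\frac18$ gives $\psi\geq-\frac14$ and then $\partial_1f>\frac14$, a contradiction.

It follows that $|\partial_if|\leq\frac18$ for both $i$. By (\ref{E:DF}) and (\ref{E:WALL}), $|\psi|>\frac12$. Then (\ref{E:DF}) shows that both derivatives $\partial_i\psi$ have the sign opposite to that of $\psi$, and
\begin{equation}
\label{E:MAG}
\tfrac1{24}\leq|\partial_i\psi|\leq\tfrac98.
\end{equation}
By (\ref{E:OP}), the cell is exceptional.

If its marked corner $\theta^*$ is the lower left one, put $\eta=\theta-\theta^*$. Then $\chi=\alpha_1\alpha_2$ with $\alpha_i=\cos^2(K\eta_i/2)$, and $\partial_i\psi=K\alpha_{3-i}\sin(K\eta_i)\geq0$. Hence $\psi<-\frac12$, which gives $\alpha_i>\frac34$ and $K\eta_i<\pi/3$. Now (\ref{E:MAG}) gives $\frac1{24K}\leq\sin(K\eta_i)\leq\frac3{2K}$, so $\theta\in\mathcal B$.

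On $\mathcal B$ one has $0\leq\partial_i\psi\leq2$, $\partial_i^2\psi\geq K^2/2$ and $|\partial_1\partial_2\psi|\leq2$. Consequently $\partial_i^2f\geq K^2/2-1$ and $|\partial_1\partial_2f|\leq10$, which gives $\nabla^2f\succeq I$.
\end{proof}

\subsection{Approximation by a trigonometric formula}
\label{SS:TF}
Let $\xi(\theta)$ be the column vector whose first entry is $1$ and whose other entries are $\cos(2^j\theta_i)$ and $\sin(2^j\theta_i)$, for $i\in\{1,2\}$ and $j\in[0..\log_2K]$.

\begin{definition}
A \emph{trigonometric formula} is an expression tree whose leaves are rational multiples of entries of $\xi(\theta)$ and whose operations are sums, products and reciprocals. Every expression whose reciprocal is taken must be at least $1$ for all $\theta$.
\end{definition}

\begin{lemma}
\label{L:G}
A trigonometric formula $g$ can be computed in polynomial time such that $g-f$ and its first partial derivatives are at most $\delta$ in magnitude on $[0,1]^2$. The same bound holds for its second partial derivatives at all points whose distance from the cell boundaries is at least $1/(24K^2)$.
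\end{lemma}

\begin{proof}
Let $L$ be the size of the formula in Lemma~\ref{L:Z}, and let $m\geq2$ be an integer. In this proof, $\lesssim$ hides factors bounded by a fixed polynomial in $K$, $L$ and $m$.

First, the unit step is approximated by
\[
r(x)=\frac{P(x)}{P(x)+P(-x)},\qquad P(x)=\prod_{j=0}^m(1+2^jx)^{2m}.
\]
The denominator is at least $1$, and $0\leq r\leq1$ and $r(-x)=1-r(x)$. For $x\in[0,1]$, write $r=1/(1+R)$, where
\[
R=\prod_{j=0}^ms_j^{2m},\qquad s_j=\frac{1-2^jx}{1+2^jx}.
\]
Here $|s_j|\leq1$, $|s_j'|\leq2^{m+1}$ and $|s_j''|\leq4^{m+1}$. Hence $|r'|\lesssim2^m$ on $[-1,1]$. If $2^{-m}\leq x\leq1$, then $2^jx\in[1,2]$ for some $j\in[0..m]$, and $|s_j|\leq\frac13$. Every term of $R$, $R'$ and $R''$ contains the factor $s_j^{2m-2}$, so their magnitudes are $\lesssim(4/9)^m$. Thus, for $2^{-m}\leq|x|\leq1$, the difference between $r$ and the unit step is $\lesssim2^{-m}$, together with its first two derivatives.

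Next, for a parity $p\in\{0,1\}$ and $t\in[0,1]$, put
\begin{gather*}
\sigma_p(t)=\frac{Kt/\pi+1-p}{2},\qquad N_p(t)=\lfloor\sigma_p(t)\rfloor,\\
W_p(t)=\sin^2(\pi\sigma_p(t))=\frac{1+(-1)^p\cos Kt}{2}.
\end{gather*}
The number $2N_p(t)+p$ is an integer of parity $p$ nearest to $Kt/\pi$. Therefore
\begin{equation}
\label{E:PAR}
\chi(\theta)=\sum_{p,p'\in\{0,1\}}W_p(\theta_1)W_{p'}(\theta_2)\,1_Z\big(2N_p(\theta_1)+p,\ 2N_{p'}(\theta_2)+p'\big),
\end{equation}
where $1_Z$ is the indicator of $Z$. Let $j\in[0..\log_2K-1]$. When $W_p\neq0$, the bit of weight $2^j$ in $N_p$ is $1$ exactly when $-\sin(\pi\sigma_p/2^j)>0$. This sinusoid is a linear combination of $\cos(Kt/2^{j+1})$ and $\sin(Kt/2^{j+1})$. Round its two coefficients toward zero to $m+1$ binary places, and call the result $X_{p,j}(t)$. The rounding error is at most $2^{-m}$. Also $|X_{p,j}|\leq1$, and its first two derivatives are bounded by $K^2$.

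Write the formula for $1_Z$ with conjunctions and negations, and replace these by products and by $x\mapsto1-x$. By induction, the resulting polynomial maps the unit cube to $[0,1]$, and its first and second partial derivatives are bounded there by $L$ and $L^2$. In (\ref{E:PAR}), use this polynomial in place of $1_Z$, and use $r(X_{p,j})$ in place of the bits of $N_p$. Call the result $\tilde\chi$, and let $g=w(1-2\tilde\chi)$. This is a trigonometric formula of size polynomial in $L$, $m$ and $\log K$.

It remains to compare each of the four terms of (\ref{E:PAR}) with its replacement. There are two cases.
\begin{itemize}
\item Both $W_p(\theta_1)$ and $W_{p'}(\theta_2)$ exceed $K^24^{-m}$. The inequality $|\sin(2^jy)|\leq2^j|\sin y|$ shows that all the sinusoids used in this term exceed $2^{1-m}$ in magnitude. Their rounded versions have the same signs and exceed $2^{-m}$ in magnitude. The true bits are locally constant. Hence the error of the term is $\lesssim2^{-m}$, together with its derivatives of order at most two.
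\item One of the two weights, say $W$, is at most $K^24^{-m}$. Then $|W'|\leq K\sqrt W\lesssim2^{-m}$. The substitute for $1_Z$ lies in $[0,1]$, and its gradient is $\lesssim2^m$. Hence the term and its replacement are both $\lesssim2^{-m}$, and so are their gradients.
\end{itemize}
At distance at least $1/(24K^2)$ from the cell boundaries, all weights are at least $(80K)^{-2}$. A sufficiently large $m=O(\log(KL))$ excludes the second case at those points and gives all the stated bounds.
\end{proof}

\begin{lemma}
\label{L:M}
From a trigonometric formula $g$, one can compute in polynomial time rational vectors $b,c$ and a square matrix $M(\theta)$, whose entries are rational linear forms in $\xi(\theta)$, such that $\det M\geq1$ and $g=c^TM^{-1}b$.
\end{lemma}

\begin{proof}
A leaf $x$ is represented by $M=\left[\begin{smallmatrix}1&0\\-x&1\end{smallmatrix}\right]$, $b=(1,0)$ and $c=(0,1)$. If $(M_i,b_i,c_i)$ represents $g_i$, the following triples represent the three operations.
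\begin{align*}
g_1+g_2:&\quad M=\begin{bmatrix}M_1&0\\0&M_2\end{bmatrix},&b&=(b_1,b_2),&c&=(c_1,c_2),\\
g_1g_2:&\quad M=\begin{bmatrix}M_1&0\\-b_2c_1^T&M_2\end{bmatrix},&b&=(b_1,0),&c&=(0,c_2),\\
1/g_1:&\quad M=\begin{bmatrix}M_1&-b_1\\c_1^T&0\end{bmatrix},&b&=(0,1),&c&=(0,1).
\end{align*}
The determinant is $\det M_1\det M_2$ in the first two cases and $g_1\det M_1$ in the third.
\end{proof}

\subsection{The hybrid system}
\label{SS:HS}
Apply Lemma~\ref{L:M} to the formula of Lemma~\ref{L:G}. Let $N$ be the order of $M$, and let $D=\mathrm{diag}(1,\dots,N)$. There are commuting skew-symmetric integer matrices $\Omega_1,\Omega_2$, made of $2\times2$ rotation generators and zero blocks, such that
\[
\xi(\theta)=e^{\Omega_2\theta_2}e^{\Omega_1\theta_1}\xi(0).
\]
There are also constant rational linear maps $\mathcal M$ and $\mathcal C$ such that, for all $\theta$ and all $v\in\mathbb R^N$,
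\[
\mathcal M\big(\xi(\theta)v^T\big)=M(\theta)v,\qquad\mathcal C\big(\xi(\theta)v^T\big)=c^Tv.
\]

The state consists of two matrices $Y,\tilde Y$ of the same shape as $\xi v^T$ and four scalars $\zeta_0,\dots,\zeta_3$. The input $u$ is a scalar. The two modes are
\begin{subequations}
\label{E:HARD}
\begin{align}
q=1:\quad&\dot Y=-YD+\xi(0)\mathbf 1^Tu,\quad\dot{\tilde Y}=\Omega_2\tilde Y,\nonumber\\
&\dot\zeta=(0,\,-8a\zeta_1,\,0,\,0),\\[4pt]
q=2:\quad&\dot Y=\Omega_1Y-\tilde Y,\quad\dot{\tilde Y}=\Omega_1\tilde Y+Y,\nonumber\\
&\dot\zeta=(0,\,-\zeta_2,\,\zeta_1,\,-8a'\zeta_3).
\end{align}
The initial state is $Y=\tilde Y=0$ and $\zeta=(1,2^a,0,2^{a'})$. The terminal output is
\begin{equation}
Cx=\big(\mathcal M(\tilde Y)-b\zeta_0,\ \ \zeta_0+\kappa\,\mathcal C(\tilde Y),\ \ \zeta_2,\ \ \zeta_3\big).
\end{equation}
\end{subequations}
The positive rationals $\kappa,\rho$ and the positive integers $a,a'$ are chosen below. Each mode matrix is the sum of a skew-symmetric matrix and a nonpositive diagonal matrix, so Assumption~\ref{A:1} holds.

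The mode sequence is $1,2,1$, and from now on $\theta=(\tau_2,\tau_3)$. The scalars are not affected by the input. Solving their equations gives
\begin{subequations}
\begin{gather}
V=U+E_1+E_2,\\
E_1=\beta_a(\tau_1)\sin^2\tau_2,\qquad E_2=\beta_{a'}(\tau_2),\qquad\beta_a(t)=\tfrac12\big(4e^{-16t}\big)^a,
\end{gather}
\end{subequations}
where $U$ is the reduced cost of the system without $\zeta_1,\zeta_2,\zeta_3$. The term $U$ will reproduce $g$. The terms $E_1$ and $E_2$ will keep the first two durations away from zero.

\begin{lemma}
\label{L:U}
Rational numbers $\kappa\in(0,\delta]$ and $\rho>0$ can be computed in polynomial time such that $U(\tau)-\frac12-\kappa g(\theta)$ and its partial derivatives of order at most two are bounded in magnitude by $\delta\kappa$ on $\mathcal R=[\frac1{16},1]^2\times[0,1]$.
\end{lemma}

\begin{proof}
During the first flow, $\tilde Y=0$ and $Y=\xi(0)z^T$, where $\dot z=-Dz+\mathbf 1u$ and $z(0)=0$. The least value of $\int u^2dt$ needed to reach $z(\tau_1)=z_1$ is $z_1^TG(\tau_1)^{-1}z_1$, where
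\[
[G(t)]_{i,j}=\int_0^te^{-(i+j)s}ds=\int_{e^{-t}}^1y^{i+j-1}dy.
\]
For $t\geq\frac1{16}$, this matrix dominates the matrix with entries $\int_{19/20}^1y^{i+j-1}dy$. The latter is positive definite and rational of polynomial size. Hence $\|G(t)^{-1}\|\leq2^{\poly}$.

After the second flow, $\tilde Y=e^{\Omega_1\tau_2}\xi(0)v^T$ with $v=z_1\sin\tau_2$. After the third flow, $\tilde Y=\xi(\theta)v^T$. The input applied after the first jump has no effect on this matrix, so its optimal value is zero. With $S(\tau)=G(\tau_1)^{-1}/\sin^2\tau_2$, it follows that on $\mathcal R$
\begin{align}
U&=\min_v\ \tfrac12\Big[\rho\,v^TSv+\|Mv-b\|^2+(1+\kappa c^Tv)^2\Big]\nonumber\\
&=\tfrac12\big(\|b\|^2+1\big)-\tfrac12h^T\big(M^TM+\rho S+\kappa^2cc^T\big)^{-1}h,\label{E:U}
\end{align}
where $h=M^Tb-\kappa c$.

Regard (\ref{E:U}) as a function of $(\tau,\rho,\kappa)\in\mathcal R\times[0,1]^2$. The matrix which is inverted dominates $M^TM$, and $\|M^{-1}\|\leq2^{\poly}$ by Cramer's rule and Lemma~\ref{L:M}. The matrices $M$ and $S$ and their derivatives of order at most four are bounded by $2^{\poly}$. So all partial derivatives of (\ref{E:U}) of order at most four are bounded by an integer $\Lambda=2^{\poly}$, which does not depend on $\rho$ or $\kappa$.

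At $\rho=\kappa=0$, one has $U=\frac12$ and $\partial U/\partial\kappa=c^TM^{-1}b=g$ for every $\tau$. By Taylor's theorem, $U-\frac12-\kappa g$ and its $\tau$-derivatives of order at most two are bounded by $\Lambda(\rho+\kappa^2)$. Take $\kappa=\delta/(2\Lambda)$ and $\rho=\kappa^2$.
\end{proof}

It remains to choose $a$ and $a'$. For $t\leq\frac1{16}$, one has $-\beta_a'(t)\geq8a(4/e)^a$. For $t\geq\frac18$, the function $\beta_a$ and its first two derivatives are bounded by $128a^2(4/e^2)^a$. By Lemma~\ref{L:EV}, the first partial derivatives of $U$ are bounded on $[0,1]^3$ by some $\Lambda_1=2^{\poly}$. Once $a$ is chosen, those of $U+E_1$ are bounded by some $\Lambda_2=2^{\poly}$. Since $4/e>1>4/e^2$, one can choose first $a$ and then $a'\geq2$, both polynomially bounded, such that the following hold on $[0,1]^3$.
\begin{itemize}
\item[(B1)] For $i=1,2$, the function $E_i$ and its partial derivatives of order at most two are bounded in magnitude by $\delta\kappa$ when $\tau_i\geq\frac18$.
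\item[(B2)] $\partial_1E_1<-2\Lambda_1-1$ when $\tau_1\leq\frac1{16}\leq\tau_2$.
\item[(B3)] $\partial_2E_2<-2\Lambda_2-1$ when $\tau_2\leq\frac1{16}$.
\end{itemize}
Finally, set $\varepsilon=\delta\kappa$. The whole instance of Problem~\ref{P:1} has been computed in polynomial time.

\section{Hardness of the Jump Time Problem}
\label{S:H}
Both theorems of this section rest on the following lemma.

\begin{lemma}
\label{L:MAIN}
If $\tau$ is an $\varepsilon$-stationary point of the instance in Subsection~\ref{SS:HS}, then $\theta=(\tau_2,\tau_3)$ satisfies (\ref{E:S}).
\end{lemma}

\begin{proof}
On the whole cube, $\partial_1E_1\leq0\leq\partial_2E_1$ and $\partial_2E_2\leq0$. The other first partial derivatives of $E_1$ and $E_2$ vanish. Three regions are excluded first. In each of them, an index $i$ with $\tau_i>0$ violates (\ref{E:ST}).
\begin{itemize}
\item $\tau_2\leq\frac1{16}$. By (B3), $\partial_2V<-\Lambda_2-1$. Some $i\in\{1,3\}$ has $\tau_i>0$, and $\partial_iV\geq-\Lambda_2$.
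\item $\tau_2>\frac1{16}$ and $\tau_1\leq\frac1{16}$. By (B2), $\partial_1V<-\Lambda_1-1$. Some $i\in\{2,3\}$ has $\tau_i>\frac18$, and (B1) gives $\partial_iV\geq-\Lambda_1-\delta\kappa$.
\item $\tau_2>\frac1{16}$ and $\frac1{16}<\tau_1\leq\frac18$. Here $\theta_1+\theta_2\geq\frac78>\frac\pi4$, so $f=w$ near $\theta$. Lemma~\ref{L:U} gives $\partial_1V\leq\delta\kappa$. Some $i\in\{2,3\}$ has $\tau_i>\frac18$, and Lemmas~\ref{L:G} and~\ref{L:U} with (B1) give $\partial_iV\geq(\frac12-3\delta)\kappa$.
\end{itemize}
Therefore $\tau_1>\frac18$ and $\tau_2>\frac1{16}$. Now Lemmas~\ref{L:G} and~\ref{L:U} and (B1) give
\[
|\partial_1V|\leq2\delta\kappa,\qquad
|\partial_2V-\kappa\,\partial_1f-\partial_2E_2|\leq3\delta\kappa,\qquad
|\partial_3V-\kappa\,\partial_2f|\leq2\delta\kappa.
\]
By (\ref{E:ST}), $|\partial_2V|\leq3\delta\kappa$ and $\partial_3V\geq-3\delta\kappa$, and also $\partial_3V\leq3\delta\kappa$ if $\tau_3>0$. The derivative $\partial_2E_2$ is nonpositive, and it is at least $-\delta\kappa$ if $\tau_2\geq\frac18$. Hence all four inequalities of (\ref{E:S}) hold with $7\delta$ in place of $\frac18$.
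\end{proof}

\subsection{Completeness with two jumps}

\begin{theorem}
\label{T:CLS}
Problem~\ref{P:1} is CLS-complete, even for systems with two modes and a scalar input and for the mode sequence $1,2,1$. Hardness holds on instances in which all three durations exceed $\frac18$ at every $\varepsilon$-stationary point. On these instances, the equations (\ref{E:F}) have a solution, and it is CLS-hard to satisfy them within $\varepsilon/2$.
\end{theorem}

\begin{proof}
Membership in CLS is shown in Appendix~\ref{X:B}. Given an instance of Problem~\ref{P:2}, construct the system (\ref{E:HARD}). By Lemmas~\ref{L:MAIN} and~\ref{L:F}, every $\varepsilon$-stationary point has $\theta$ in an exceptional cell. It therefore yields a solution of Problem~\ref{P:2}, and hardness follows from Proposition~\ref{PR:E}.

The bound on the durations is (\ref{E:IN}). In particular, a minimizer of $V$ on $\Delta_3$ has positive durations and solves (\ref{E:F}). Every point which satisfies (\ref{E:F}) within $\varepsilon/2$ is $\varepsilon$-stationary.
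\end{proof}

\subsection{Hardness with a unique solution}
The subroutine $\mathtt{JPMPa}$ uses a single solution of (\ref{E:F}), so one might expect the difficulty to lie in choosing among several solutions. The next theorem shows that a difficulty remains when there is no choice.

\begin{theorem}
\label{T:UNI}
Problem~\ref{P:2} with a single path reduces in polynomial time to instances of Problem~\ref{P:1} with two modes, a scalar input and the sequence $1,2,1$, in which $V$ has exactly one stationary point on $\Delta_3$. This point is the only solution of (\ref{E:F}) and the global minimizer, and the Hessian of $V$ along the simplex is positive definite there. A polynomial time algorithm for these instances would solve P-matrix linear complementarity problems and simple stochastic games in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{L:Z}(b), there is only one exceptional cell, and its lower left corner is marked. By Lemmas~\ref{L:MAIN} and~\ref{L:F}, every stationary point has $\theta\in\mathcal B$. By (\ref{E:IN}), it is a zero of the gradient of
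\[
\bar V(\theta)=V(1-\theta_1-\theta_2,\theta_1,\theta_2).
\]
The second derivative bounds of Lemmas~\ref{L:G} and~\ref{L:U} and of (B1) all apply on $\mathcal B$. Each second derivative along the simplex is a signed sum of four second partial derivatives in $\tau$. So every entry of $\nabla^2\bar V-\kappa\nabla^2f$ is at most $(1+3\cdot4)\delta\kappa$ in magnitude, and
\[
\nabla^2\bar V\succeq(1-26\delta)\kappa I\qquad\text{on }\mathcal B.
\]
Since $\mathcal B$ is convex, there is at most one stationary point. A global minimizer exists and is stationary. The last statement follows from Proposition~\ref{PR:E}.
\end{proof}

\subsection{Consequence for the MPC algorithm}
In the MPC problem of \cite{T}, the mode sequence is free, and the terminal cost may depend on the final mode. Let $J^*$ be the optimal cost and let $h_{min}$ be the least cost of a jump. Theorem~2 of \cite{T} bounds the number of iterations by the number of discrete sequences with at most $1+\lfloor J^*/h_{min}\rfloor$ flows.

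\begin{corollary}
The instances of Theorems~\ref{T:CLS} and~\ref{T:UNI} are the subproblems for the optimal mode sequence in MPC problems for which this iteration bound equals $3$.
\end{corollary}

\begin{proof}
Start (\ref{E:HARD}) in mode $1$. Allow one transition in each direction between the two modes, each with cost $1$, and add $3\zeta_0^2=3$ to the terminal cost in mode $2$. By Lemmas~\ref{L:G} and~\ref{L:U} and (B1), $V(\frac13,\frac13,\frac13)\leq\frac12+4\kappa<1$. So the best execution with two jumps has a cost in $[2,3)$. An execution without jumps costs at least $\beta_{a'}(0)\geq8$. An execution with one jump costs at least $4$, and one with three or more jumps costs at least $3$. Thus the optimal sequence is $1,2,1$, and $1+\lfloor J^*/h_{min}\rfloor=3$. There is only one discrete sequence of each length.
\end{proof}

\section{Remarks on the Sharpness of the Results}
\label{S:R}
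The hard instances have two jumps and a rate $\omega\geq K$ which is exponentially large. Under Assumption~\ref{A:1}, a hardness result with a fixed number of jumps needs both features, unless CLS is solvable in polynomial time.

\subsection{One jump}

\begin{proposition}
For $n=2$, Problem~\ref{P:1} is solvable in polynomial time.
\end{proposition}

\begin{proof}
Let $F(t)=(\partial_1V-\partial_2V)(t,1-t)$, and evaluate it within $\varepsilon/4$ by Lemma~\ref{L:EV}. If the computed value of $F(0)$ is at least $-\varepsilon/2$, or that of $F(1)$ is at most $\varepsilon/2$, the corresponding endpoint is $\varepsilon$-stationary. Otherwise $F(0)<0<F(1)$. Bisect until a computed value is at most $\varepsilon/2$ in magnitude. All signs used before that are correct. Since $F$ has a Lipschitz constant $2^{\poly}$, polynomially many steps suffice.
\end{proof}

\subsection{Modes with moderate rates}

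\begin{proposition}
For every fixed $n$, Problem~\ref{P:1} is solvable in time polynomial in $\omega$ and the size of the instance.
\end{proposition}

\begin{proof}
In this proof, polynomial means polynomial in $\omega$ and the size. Replace each exponential $e^{A_qs}$ in (\ref{E:V}) by its Taylor polynomial. A degree $O(\omega+p)$ gives an error of at most $2^{-p}$ on $[0,1]$, both in the value and in the derivative. The approximate Gramian is still positive semidefinite, so the inverse in (\ref{E:V}) still has norm at most $1$. For a polynomially large $p$, the result is a rational function $\tilde V$ with $\|\nabla\tilde V-\nabla V\|\leq\varepsilon/8$ on $\Delta_n$.

Its numerator and denominator have polynomial degree. Since $n$ is fixed, they can be computed in polynomial time by Cramer's rule and interpolation. The stationary points of $\tilde V$ form a nonempty semialgebraic set. In a fixed number of variables, a point of such a set can be computed and approximated in time polynomial in the degrees, the coefficient lengths and the number of required digits \cite{BPR}. Round this point within its face of $\Delta_n$. By Lemma~\ref{L:EV}, polynomially many digits make it $\varepsilon$-stationary for $V$.
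\end{proof}

\section{Conclusion}
The reduction of the HMP to equations in the jump times leaves few unknowns, but this alone does not make the equations tractable. For nonexpansive switched linear systems with energy and terminal costs, a stationary jump time can be found in polynomial time when there is one jump. With two jumps, the problem is CLS-complete when the state dimension is part of the input and the data are given in binary. Hence, unless CLS is solvable in polynomial time, the iteration bound of \cite{T} cannot be turned into a polynomial bound on the running time, even for two jumps. A further restriction is needed, such as a bound on the rates of the modes relative to the horizon. The construction relies on the continuous input and on a growing state dimension. The complexity of the problem with two jumps when either of these is absent is not settled here.

\appendix
\section{Calculation of the reduced cost}
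\label{X:A}
This appendix proves Lemma~\ref{L:EV}. Assumption~\ref{A:1} gives $\|e^{A_qs}\|\leq1$ for $s\geq0$, and the inverse in (\ref{E:V}) has norm at most $1$. Differentiating $\Phi_i$ or $\Gamma$ with respect to a duration inserts a factor $A_q$ or $A_q^T$, or replaces an integral by its integrand. The product rule and the rule for differentiating an inverse then give the bounds $2^{\poly}$.

For the evaluation, choose $k=O(1+\log(1+\omega))$ with $2^k\geq\omega$. Compute $e^{A_qs}$ and $\Gamma_q(s)$ at $s=2^{-k}\tau_i$ from their Taylor series, and apply $k$ times the identities
\[
e^{2A_qs}=\big(e^{A_qs}\big)^2,\qquad\Gamma_q(2s)=\Gamma_q(s)+e^{A_qs}\Gamma_q(s)e^{A_q^Ts}.
\]
Then evaluate (\ref{E:V}) and its derivatives. There are polynomially many operations, and each multiplies a small error by at most $2^{\poly}$. Polynomially many additional digits therefore suffice.

\section{Membership in CLS}
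\label{X:B}
The argument is the usual one for projected gradient steps \cite{DP,FGHS}. Assumption~\ref{A:1} can be checked in polynomial time. Let $L_V=2^{\poly}$ be a Lipschitz constant of $\nabla V$, let $\Pi$ be the Euclidean projection onto $\Delta_n$, and put
\[
T(\tau)=\Pi\big(\tau-\nabla V(\tau)/L_V\big),\qquad\gamma=\varepsilon/(10L_V).
\]
The map $T$ has Lipschitz constant $2$ and can be approximated in polynomial time. So finding $\tau$ with $\|T(\tau)-\tau\|\leq\gamma$ is in PPAD \cite{EY}. At any other point, $V(T(\tau))\leq V(\tau)-L_V\gamma^2/2$. A strict decrease survives rounding $T(\tau)$ to a grid in $\Delta_n$ and rounding the values of $V$, both with polynomially many digits. So the same task is in PLS, and hence in CLS.

Given such a point $\tau$, compute a rational vector $d$ with $\|d-\nabla V(\tau)\|\leq L_V\gamma$, and let $\tau'=\Pi(\tau-d/L_V)$. This point is rational, and $\|\tau'-\tau\|\leq2\gamma$. By the optimality conditions of the projection, the vector $d+L_V(\tau'-\tau)$ takes its smallest value at every index $i$ with $\tau_i'>0$. This vector differs from $\nabla V(\tau')$ by at most $5L_V\gamma=\varepsilon/2$. Therefore $\tau'$ is $\varepsilon$-stationary.

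\end{document}
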